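\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem,fullpage,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\er}{Er}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\poly}{poly}
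\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\shift}{Shift}

\title{Efficient Private Learning Does Not Imply\\ Efficient Replicable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Private and replicable PAC learning are known to be statistically equivalent. We show that they are not computationally equivalent, under the standard SXDH assumption on bilinear groups. We construct classes of VC dimension at most two, specified by a public random index, that can be learned in polynomial time with pure differential privacy. No efficient learner for them, even a weak and improper one, outputs the same useful function in two runs with more than negligible probability.
\end{abstract}

\section{Introduction}
A finding is replicable if it is obtained again when the experiment is repeated on new data. \citet{ILPS} turned this requirement into a property of algorithms: two runs that share their random seed, but not their data, should return the same output.

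\begin{definition}[Replicability \citep{ILPS}]
A randomized algorithm $\cA$ taking $m$ samples is $\rho$-replicable if, for every distribution $\cD$,
\[ \p_{S_1,S_2,r}[\cA(S_1;r)=\cA(S_2;r)]\ge 1-\rho. \]
Here $S_1,S_2\sim\cD^m$ and the random string $r$ are independent.
\end{definition}

We study which concept classes can be learned replicably in polynomial time. For a distribution $\cD$ on examples with labels in $\{-1,1\}$, write $\er_\cD(h)=\p_{(x,y)\sim\cD}[h(x)\ne y]$ and $d_\cD(h,h')=\p_{(x,y)\sim\cD}[h(x)\ne h'(x)]$. We call $\cD$ \emph{realizable} if some concept in the class has error zero. On such distributions, a strong learner reaches any requested error $\eps$, and a weak learner reaches error $1/2-\gamma$. Replicable boosting \citep{ILPS,LMS} efficiently turns a replicable weak learner into a replicable strong one. So the question is when an efficient replicable weak learner exists.

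The natural candidate for an answer is differential privacy. An algorithm is \emph{$\alpha$-private} (it has pure differential privacy) if changing one example changes the probability of each output by a factor of at most $e^\alpha$ \citep{DMNS}. Over finite domains, replicability is equivalent to the weaker notion of approximate privacy, up to polynomial factors in the sample complexity \citep{GKM,Stability}. The reduction from replicability to privacy is efficient. The known reductions in the other direction take exponential time. Does every class with an efficient private learner nevertheless have an efficient replicable learner?

\subsection{Our contribution}
We show that the answer is no. Our assumption is SXDH, which says that the decisional Diffie--Hellman problem is hard in both source groups of a bilinear map. Our classes $\cH_\pi$ are specified by a public \emph{index} $\pi$. It consists of the groups for a security parameter $\lambda$ and a full-rank matrix of group elements. The domain is the set of all bit strings of some length $\poly(\lambda)$, and concepts can be evaluated in polynomial time. In the lower bounds, an \emph{efficient learner} is any family of randomized circuits of size $\poly(\lambda)$ that receives $\pi$ and a sample, and outputs an arbitrary circuit as its hypothesis.

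\begin{theorem}[Separation]\label{thm:main}
The classes $\cH_\pi$ have VC dimension at most $2$ and satisfy the following.
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item There is a polynomial-time algorithm which, given any index $\pi$ and $\alpha,\eps,\delta\in(0,1)$, is $\alpha$-private on all datasets and properly learns $\cH_\pi$ to error $\eps$ with probability $1-\delta$. Its sample complexity is $O\big((\poly(\lambda)+\ln(1/\delta))/(\alpha\eps)\big)$.
\item Assume SXDH, and fix an efficient learner and a constant $c$. Except with negligible probability over a random index $\pi$, there is a realizable distribution on which the following event has probability less than $\lambda^{-c}$: two runs with shared randomness output the same function, and its error is at most $1/2-\lambda^{-c}$.
\end{enumerate}
\end{theorem}

Thus there is no efficient $\rho$-replicable weak learner with failure probability $\delta$, even for $\rho+\delta=1-1/\poly(\lambda)$. In particular, no efficient boosting algorithm can turn private weak learners into replicable strong learners. The gap is purely computational: since $\ln|\cH_\pi|=\poly(\lambda)$, an inefficient replicable learner needs only polynomially many samples \citep[Thm.~5.13]{Stability}.

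In part 2 the two runs may describe their common function differently. In fact, they cannot even come close to a common function.

\begin{theorem}[Forced disagreement]\label{thm:lower}
Assume SXDH. There is a way to draw a random index $\pi$ together with a realizable distribution $\cD$ such that the following holds. Let $\cA$ be an efficient learner using $m$ samples, let $\beta,\gamma\in(0,1/2]$ be at least $1/\poly(\lambda)$, and put
\[ \kappa=\frac{\beta^2\gamma}{4000\,(m+\gamma^{-2})}. \]
Let $h_i=\cA(\pi,S_i;r)$ for independent $S_1,S_2\sim\cD^m$. Then for all large enough $\lambda$,
\[ \p\big[\er_\cD(h_1)\le 1/2-\gamma\ \text{ and }\ d_\cD(h_1,h_2)\le\kappa\big]\le\beta. \]
\end{theorem}

For constant $\beta$ and $\gamma$, this forces a disagreement of $\Omega(1/m)$. By the standard VC bound, two unrelated runs of any consistent proper learner already disagree on only $O(\ln(m)/m)$ of the distribution. So shared randomness gains an efficient learner essentially nothing.

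Our second contribution is the tool behind these bounds. We encode points on a cycle $\Z_N$, with $N\ge2^\lambda$, so that the offset between two encodings is easy to compute from both, but two efficient parties holding one each cannot find it with a short message. Section~\ref{sec:hard} defines the distribution $\cE_\Delta$ of an index $\pi$ and two encodings $x_1,x_2$ at offset $\Delta$.

\begin{lemma}[Offset lemma]\label{lem:offset}
Assume SXDH. Let Alice and Bob be circuits of size $\poly(\lambda)$ with shared randomness. Alice receives $(\pi,x_1)$ and sends $\lambda$ bits to Bob, who receives $(\pi,x_2)$. There is a negligible function $\nu$ such that for all $\Delta,z\in\Z_N$,
\[ \big|\p_{\cE_\Delta}[\text{Bob outputs }z]-\p_{\cE_0}[\text{Bob outputs }z]\big|\le\nu(\lambda). \]
\end{lemma}

Privacy in Theorem~\ref{thm:main} uses that the matrix in the index has full rank. A uniformly random matrix has full rank with overwhelming probability, but the learner cannot check this. We give two ways to remove the index altogether.

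\begin{theorem}[No index]\label{thm:noindex}
In each of the following settings there is a single sequence of classes on $\{0,1\}^{\poly(\lambda)}$ that has a private learner as in Theorem~\ref{thm:main}, but no efficient replicable weak learner.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item SXDH holds, NP has non-interactive witness-indistinguishable proofs, and the polynomial hierarchy does not collapse. Here the classes and the private learner use $\lambda$ bits of non-uniform advice.
\item Algorithms have oracle access to a generic bilinear group. Here no advice and no assumption is needed.
\end{enumerate}
\end{theorem}

We do not know whether SXDH alone gives a separation on all bit strings with neither index nor advice.

\subsection{Related work}
The closest result is due to \citet{Stability}. They separate efficient privacy from efficient replicability for the following statistical task: given a public key and rerandomizable encryptions of a bit, output an encryption of the same bit. This has sometimes been quoted as a separation for PAC learning, but the task has no labels and no concept class. Their proof relies on the hardness of deciding whether an output is correct. It does not carry over to classification, where the error of a hypothesis is easy to estimate. They also show that any separation implies a form of one-way functions, so some cryptographic assumption is necessary.

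For PAC learning, \citet{Landscape} convert pure private learners into replicable ones in time exponential in the representation dimension, and raise the question of whether such a cost is unavoidable. Theorem~\ref{thm:main} shows that it cannot be made polynomial. On the positive side, all efficient statistical query algorithms can be made replicable \citep{ILPS}. Parities are the standard example of efficient private learning beyond statistical queries \citep{KLNRS}, and \citet{NST} recently gave an efficient replicable learner for them as well. Separations among PAC, private and online learning appear in \citet{BZ}, \citet{Bun} and \citet{BCD}. The distance $d_\cD(h_1,h_2)$ in Theorem~\ref{thm:lower} is the quantity controlled by the approximate replicability of \citet{HIY}.

We use several known ideas. Our private learner is the exponential mechanism \citep{MT,KLNRS}; the work lies in sampling from it efficiently. Randomized encodings with an equality test based on pairings appear in \citet{YTHW} and \citet{ABMRS}. The question of objects that can be compared but not canonicalized was studied by \citet{BG} and \citet{FG}, and was posed informally for cryptographic tokens by \citet{Cohen}. Our hybrid argument uses the dual bases of \citet{OT}, in the SXDH setting as in \citet{CLLWW}. It ends with the discrepancy bound for inner products \citep{CG}. The use of a hard unsatisfiable formula in Theorem~\ref{thm:noindex}(a) follows \citet{KZ} and \citet{Ilango}.

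\subsection{High-Level Ideas}
The underlying problem is to learn a half-circle on $\Z_N$. We hide the circle among exponentially many others, and encode its points so that one can do three things: compute the offset between two points, move a point by a known amount, and rerandomize an encoding. No point is marked as the origin.

A private learner does not need an origin. It measures all offsets from one of its examples, picks a half-circle with the exponential mechanism, and outputs a fresh encoding of its endpoint. The output distribution does not depend on which example served as the reference.

A replicable learner does create an origin. Rotating the target by much less than $N/m$ is unlikely to change any of the $m$ labels, so the hypothesis stays exactly where it is. Alice and Bob can use it as a common landmark. Each generates a sample for the half-circle that starts at their own point, runs the learner, and measures the phase of the hypothesis relative to that point. Comparing the two phases reveals a small offset between their points, using $O(\ln\lambda)$ bits.

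It remains to rule out such a protocol. Unbounded parties could take discrete logarithms and agree on an origin, so we need to combine cryptography with communication complexity. Our encodings are lists of vectors in the exponent, and the offset is read from their inner products. We use SXDH to replace these vectors by uniformly random high-dimensional vectors with the same inner products. After this change, finding the offset means learning about inner products between Alice's and Bob's vectors. That requires long messages even from unbounded parties.

\section{Our Separating Classes}\label{sec:class}
A function is \emph{negligible} if it is $\lambda^{-\omega(1)}$. Two distributions are \emph{indistinguishable} if circuits of size $\poly(\lambda)$ tell them apart with only negligible advantage.

A polynomial-time generator, on input $1^\lambda$, outputs a description $\cG$ of groups $G_1,G_2,G_T$ of prime order $p\ge2^\lambda$, generators $g_1,g_2$, and a non-degenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique, efficiently recognizable encodings, and all operations are efficient. For a matrix $A$ over $\F_p$, let $[A]_i$ be the matrix with entries $g_i^{A_{ab}}$. Given $[A]_i$, one can apply any known linear map to $A$ inside the brackets. Given $[A]_1$ and $[B]_2$, one can determine which entries of $AB^\top$ are zero. The \emph{SXDH assumption} states that for both $i=1$ and $i=2$, the tuples
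\[ (\cG,[a]_i,[b]_i,[ab]_i)\quad\text{and}\quad(\cG,[a]_i,[b]_i,[c]_i) \]
are indistinguishable for uniform $a,b,c\in\F_p$.

For $\lambda\ge2$, let $k$ be the sum and $N$ the product of the first $\lambda$ primes. Then $5\le k\le\poly(\lambda)$, $N$ is even, and $2^\lambda\le N\le2^k$. Let $P$ be a $k\times k$ permutation matrix with one cycle of each of these prime lengths, so that $P$ has order $N$. Let $\D$ be the group of invertible diagonal $k\times k$ matrices over $\F_p$, and note that $P\D=\D P$. Put $n=8k^2+7$. Define $f:\Z_N\to\{-1,1\}$ by $f(j)=1$ exactly when $0\le j<N/2$.

\begin{definition}[The class $\cH_\pi$]
An \emph{index} is a pair $\pi=(\cG,[W]_2)$, where $\cG$ is a possible output of the generator and $W\in\F_p^{(n-k)\times n}$ has full row rank. For a \emph{random index}, we run the generator and choose such a $W$ uniformly. A string is a \emph{valid point} if it encodes $x=([U]_1,[V]_2)$ with $U,V\in\F_p^{k\times n}$ and
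\[ UW^\top=0,\qquad UV^\top\in\D. \]
A \emph{key} is any $Y\in\F_p^{k\times n}$, represented by $[Y]_2$. Set $\pos_Y(x)=j\in\Z_N$ if $x$ is valid and $UY^\top\in\D P^j$. In all other cases set $\pos_Y(x)=\bot$. The class $\cH_\pi$ consists of the functions $h_Y(x)=f(\pos_Y(x))$, where $f(\bot)=-1$.
\end{definition}

Validity and $\pos_Y(x)$ depend only on zero patterns of matrix products. We can read off $j$ modulo each prime from the corresponding cycle, and then use the Chinese remainder theorem. So $h_Y(x)$ is computable in polynomial time. The next lemma describes the structure of the class.

\begin{lemma}[Circles]\label{lem:circles}
The valid points are partitioned into sets, called circles, such that the following holds for every valid $x=([U]_1,[V]_2)$.
\begin{enumerate}[noitemsep,topsep=2pt]
\item A point $x'$ is on the circle of $x$ if and only if $\pos_V(x')\ne\bot$.
\item If $\pos_Y(x)=j\in\Z_N$, then $\pos_Y(x')=j+\pos_V(x')$ on the circle of $x$, and $\pos_Y(x')=\bot$ elsewhere.
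\item The map $(\Lambda,R)\mapsto\Lambda P^{-j}V+RW$ is a bijection from $\D\times\F_p^{k\times(n-k)}$ to $\{Y:\pos_Y(x)=j\}$.
\end{enumerate}
Moreover, $\cH_\pi$ has VC dimension at most $2$.
\end{lemma}
\begin{proof}
The space $K=\{u:uW^\top=0\}$ has dimension $k$, and the rows of $U$ form a basis of it. Hence for every valid $x'=([U']_1,[V']_2)$ there is a unique invertible $C$ with $U'=CU$. Put $x$ and $x'$ on the same circle if $C\in\bigcup_j\D P^j$. This union is a group, so we get an equivalence relation. For every key we have $U'Y^\top=C\,(UY^\top)$. This identity gives item 1 when $Y=V$, and then item 2.

For item 3, note that $U(\Lambda P^{-j}V+RW)^\top=(UV^\top)P^j\Lambda$. This takes each value in $\D P^j$ once as $\Lambda$ ranges over $\D$. Two keys give the same product with $U$ exactly when the rows of their difference lie in $K^\perp$, and the rows of $W$ form a basis of $K^\perp$.

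Finally, three shattered points would lie on one circle, since some concept labels them all $1$. On this circle, each concept is a half-circle or is constantly $-1$. During a full rotation of a half-circle, each label changes twice. So there are at most $6+1<8$ labelings.
\end{proof}

Our private learner is Algorithm~\ref{alg:priv}. We write $\err_S(Y)$ for the number of mistakes of $h_Y$ on $S$. By decreasing $\alpha$ by at most a factor $2$, we may assume that $1/\alpha$ is an integer.

\begin{algorithm}[ht]
\caption{\textsc{PrivLearn}$_\alpha(\pi,S)$}\label{alg:priv}
\begin{algorithmic}[1]
\REQUIRE Index $\pi$, an arbitrary sequence $S$ of $m$ labeled strings.
\ENSURE A key $[Y]_2$.
\STATE Pick one point $x_i=([U_i]_1,[V_i]_2)$ of $S$ from each circle that meets $S$
\STATE For each $i$, cut $\Z_N$ into at most $2m$ arcs, on each of which $\err_S(Y)$ is constant as a function of $\pos_Y(x_i)$
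\STATE For each $i$ and each arc, define the \emph{cell} of keys with $\pos_Y(x_i)$ in that arc; all other keys form one last cell
\STATE Choose a cell with probability proportional to its size times $(1+\alpha/2)^{-\err_S}$
\IF{it is the last cell}
\STATE Draw uniform keys $Y$ until $\pos_Y(x_i)=\bot$ for all $i$, and \textbf{return} $[Y]_2$\label{line:reject}
\ENDIF
\STATE Draw $j$ from the chosen arc of circle $i$, $\Lambda$ from $\D$, and $R$ from $\F_p^{k\times(n-k)}$, all uniformly
\STATE \textbf{Return} $[\Lambda P^{-j}V_i+RW]_2$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \textsc{PrivLearn}}
The analysis uses no cryptographic assumption, and has three parts.
\begin{enumerate}[noitemsep,topsep=2pt]
\item Output distribution,
\item Privacy and sample complexity,
\item Worst-case running time.
\end{enumerate}

\begin{lemma}[Output distribution]\label{lem:output}
\textsc{PrivLearn} runs in expected polynomial time, and outputs each key $Y$ with probability proportional to $(1+\alpha/2)^{-\err_S(Y)}$.
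\end{lemma}
\begin{proof}
By Lemma~\ref{lem:circles}, we can sort the examples into circles. A key with $\pos_Y(x_i)=j$ gives the label $f(j+\pos_{V_i}(x'))$ to each $x'$ on circle $i$, and $-1$ to all other points. Each label changes at two values of $j$, so the arcs and their error counts are easy to compute. The cells are disjoint. Each pair $(i,j)$ accounts for exactly $(p-1)^kp^{k(n-k)}$ of the $p^{kn}$ keys, so all cell sizes are known. Keys in the last cell label all of $S$ by $-1$. The output is uniform in the chosen cell, by Lemma~\ref{lem:circles} or by rejection sampling. This gives the claimed distribution.

It remains to bound the loop in line~\ref{line:reject}. The fraction of keys outside the last cell is at most $mNp^{k-k^2}\le mp^{2k-k^2}$. If $m\le p$, this is at most $1/2$. If $m>p$, note that the last cell contains every $Y$ for which $u\mapsto uY^\top$ is singular on $K$. These make up at least a $1/p>1/m$ fraction of all keys. So each attempt succeeds with probability at least $1/(2m)$.
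\end{proof}

\begin{lemma}[Privacy and sample complexity]\label{lem:private}
\textsc{PrivLearn} is $\alpha$-private. Given $m\ge8\ln(3p^{kn}/\delta)/(\alpha\eps)$ samples from a realizable distribution, it has error at most $\eps$ with probability at least $1-2\delta/3$.
\end{lemma}
\begin{proof}
Changing one example changes each weight, and the sum of the weights, by a factor of at most $1+\alpha/2$. Privacy follows from $(1+\alpha/2)^2\le e^\alpha$.

In the realizable case some key has weight $1$. Since $\ln(1+\alpha/2)\ge\alpha/3$, the output makes more than $\eps m/2$ mistakes on $S$ with probability at most $p^{kn}e^{-\alpha\eps m/6}\le\delta/3$. By a Chernoff bound, the probability that some key of error above $\eps$ makes at most $\eps m/2$ mistakes is at most $p^{kn}e^{-\eps m/8}\le\delta/3$.
\end{proof}

\begin{lemma}[Worst-case running time]
\textsc{PrivLearn} can be modified to run in worst-case polynomial time with fair coins. It stays $\alpha$-private, and its failure probability grows by at most $\delta/3$.
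\end{lemma}
\begin{proof}
Let $\tau\in[\delta/12,\delta/6]$ be a power of two, and put $\zeta=\alpha\tau(2p)^{-kn}/4$. Cut off all rejection loops, including those that draw uniform integers, and return a fixed key if a cutoff is reached. Polynomially many attempts bring the resulting distribution $q_S$ within total variation distance $\zeta$ of the exact one, for every $S$. For neighboring $S,S'$ we then have $q_S(Y)\le e^\alpha q_{S'}(Y)+4\zeta$.

With probability $\tau$, ignore the data and output a key whose entries are random $\lceil\log_2p\rceil$-bit integers reduced modulo $p$. Its distribution $u$ satisfies $u(Y)\ge(2p)^{-kn}$, so $4\zeta\le(e^\alpha-1)\tau u(Y)$. Hence
\[ (1-\tau)q_S(Y)+\tau u(Y)\le e^\alpha\big((1-\tau)q_{S'}(Y)+\tau u(Y)\big). \]
The added failure probability is at most $\tau+\zeta\le\delta/3$.
\end{proof}

This proves part 1 of Theorem~\ref{thm:main}.

\subsection{Hardness of replicable learning}\label{sec:hard}
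For a valid point $x=([U]_1,[V]_2)$ and $j\in\Z_N$, define the random point
\[ \shift(x,j)=\big([\Lambda P^jU]_1,\ [\Lambda'P^jV]_2\big), \]
where $\Lambda,\Lambda'\in\D$ are fresh and uniform. It is valid and can be computed efficiently from $x$. Since $P\D=\D P$, we have the following property:
\begin{equation}\label{eq:shift}
\text{for each outcome $x'$ of $\shift(x,\Delta)$, the point $\shift(x',j)$ is distributed as $\shift(x,j+\Delta)$.}
\end{equation}

Now run the group generator and draw a uniform invertible $n\times n$ matrix $M$. Write $M^{-\top}$ for its inverse transpose. Let $B$ be the first $k$ rows of $M$. Let $B^*$ be the first $k$ rows of $M^{-\top}$, and let $W$ be its other $n-k$ rows. Then $\pi=(\cG,[W]_2)$ is a random index, and $x_0=([B]_1,[B^*]_2)$ is a valid point.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item The distribution $\cD$ of Theorem~\ref{thm:lower} is that of $(\shift(x_0,j),f(j))$ for uniform $j\in\Z_N$. It is realized by $h_{B^*}$.
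\item The distribution $\cE_\Delta$ of Lemma~\ref{lem:offset} is that of $(\pi,x_1,x_2)$, where $x_1=\shift(x_0,0)$ and $x_2=\shift(x_0,\Delta)$.
\end{itemize}

To locate a hypothesis on the circle, we use its Fourier coefficients. Let $\omega$ be the $N$th root of unity with the smallest positive argument, and put
\[ \widehat h(q)=\E\big[h(\shift(x_0,j))\,\omega^{-qj}\big]. \]
The expectation is over a uniform $j$ and the randomness of $\shift$.

\begin{lemma}[A large coefficient]\label{lem:fourier}
Let $Q=\lceil2/\gamma^2\rceil<N/2$. If $\er_\cD(h)\le1/2-\gamma$, then $q|\widehat h(q)|\ge\gamma/4$ for some $q\in\{1,\dots,Q\}$.
\end{lemma}
\begin{proof}
Let $q$ range over $(-N/2,N/2]$ and put $\widehat f(q)=\E_j[f(j)\omega^{-qj}]$. Then $\widehat f(0)=0$. For $q\ne0$, summing a geometric series gives
\[ |\widehat f(q)|\le\frac{4}{N|1-\omega^q|}\le\frac1{|q|}, \]
because $|1-\omega^q|\ge4|q|/N$ for $|q|\le N/2$. The numbers $\widehat h(q)$ are the Fourier coefficients of $j\mapsto\E[h(\shift(x_0,j))]$. This function takes values in $[-1,1]$ and has correlation at least $2\gamma$ with $f$. By Parseval's identity, $\sum_q|\widehat h(q)|^2\le1$ and $2\gamma\le\sum_{q\ne0}|\widehat h(q)|/|q|$. By Cauchy--Schwarz, the terms with $|q|>Q$ contribute at most $\sqrt{2/Q}\le\gamma$. Since $|\widehat h(-q)|=|\widehat h(q)|$, we get
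\[ \frac\gamma2\le\sum_{q=1}^Q\frac{q|\widehat h(q)|}{q^2}\le2\max_{1\le q\le Q}q|\widehat h(q)|.\qedhere \]
\end{proof}

Given $\cA,m,\beta,\gamma$ as in Theorem~\ref{thm:lower}, we build the protocol in Algorithm~\ref{alg:offset}. Its parameters are $Q$ as above and
\[ J=\Big\lceil\frac4\beta\Big\rceil,\qquad s=\Big\lfloor\frac{\beta N}{8J(m+Q)}\Big\rfloor,\qquad\sigma=\frac sN,\qquad\xi=\frac{\gamma\sigma}{32},\qquad\cI=\{0,s,\dots,(J-1)s\}. \]
Since $N\ge2^\lambda$, for large $\lambda$ we have $\sigma\ge\beta/(16J(m+Q))\ge\beta^2/(240(m+\gamma^{-2}))$. Therefore
\begin{equation}\label{eq:params}
\kappa\le\gamma\sigma/16,\qquad2mJ\sigma\le\beta/4,\qquad QJ\sigma\le1/2.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{FindOffset}}\label{alg:offset}
\begin{algorithmic}[1]
\REQUIRE Alice ($i=1$) and Bob ($i=2$) hold $(\pi,x_i)$ and share $r$. All other coins are independent.
\ENSURE Bob's guess of the offset.
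\FOR{each party $i$}
\STATE $S_i\gets m$ independent examples $(\shift(x_i,j),f(j))$ with uniform $j$
\STATE $h_i\gets\cA(\pi,S_i;r)$
\STATE For $q=1,\dots,Q$, let $z_{i,q}$ estimate $\E[h_i(\shift(x_i,j))\,\omega^{-qj}]$ to within $\xi$, by sampling
\ENDFOR
\STATE Alice picks $q$ maximizing $q|z_{1,q}|$ and sends $(q,z_{1,q})$
\STATE \textbf{Return} the $\Delta'\in\cI$ minimizing $|z_{2,q}-\omega^{q\Delta'}z_{1,q}|$
\end{algorithmic}
\end{algorithm}

By Hoeffding's inequality, polynomially many samples make all $2Q$ estimates accurate, except with probability $\beta/8$. We include rounding to $O(\ln\lambda)$ bits in the error $\xi$. So both parties are efficient, and the message has $O(\ln\lambda)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the event in the theorem has probability above $\beta$ for infinitely many $\lambda$. Consider such a $\lambda$, and run \textsc{FindOffset} on $\cE_\Delta$ for some $\Delta\in\cI$.

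Condition on $\cG,M,x_1,x_2$. By \eqref{eq:shift}, Alice's sample has distribution $\cD^m$. Bob's sample is independent of it, and would also have distribution $\cD^m$ if he used the label $f(j+\Delta)$ in place of $f(j)$. These labels differ with probability $2\Delta/N\le2J\sigma$. By \eqref{eq:params}, all his labels are correct except with probability $\beta/4$. Removing the conditioning, with probability at least $\beta-\beta/4-\beta/8>\beta/2$ we have that
\[ \er_\cD(h_1)\le1/2-\gamma,\qquad d_\cD(h_1,h_2)\le\kappa,\qquad\text{and all estimates are accurate.} \]

We claim that Bob then outputs $\Delta$. By \eqref{eq:shift}, $z_{1,q}$ estimates $\widehat{h_1}(q)$ and $z_{2,q}$ estimates $\omega^{q\Delta}\widehat{h_2}(q)$. Also $|\widehat{h_1}(q)-\widehat{h_2}(q)|\le2\kappa$. Hence
\[ |z_{2,q}-\omega^{q\Delta}z_{1,q}|\le2\xi+2\kappa\le3\gamma\sigma/16. \]
By Lemma~\ref{lem:fourier}, Alice's choice satisfies $q|z_{1,q}|\ge\gamma/4-Q\xi\ge\gamma/8$. For any other $\Delta'\in\cI$, the number $q|\Delta-\Delta'|/N$ lies in $[q\sigma,1/2]$ by \eqref{eq:params}. So
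\[ |\omega^{q\Delta}z_{1,q}-\omega^{q\Delta'}z_{1,q}|\ge4q\sigma|z_{1,q}|\ge\gamma\sigma/2. \]
Every wrong candidate is thus at distance at least $5\gamma\sigma/16$ from $z_{2,q}$. This proves the claim, with room for finite-precision arithmetic.

Summing over $\Delta\in\cI$ and applying Lemma~\ref{lem:offset}, we get
\[ 2\le J\beta/2\le\sum_{\Delta\in\cI}\p_{\cE_\Delta}[\text{Bob outputs }\Delta]\le\sum_{\Delta\in\cI}\p_{\cE_0}[\text{Bob outputs }\Delta]+J\nu\le1+J\nu. \]
This is false for large $\lambda$, since $J\le\poly(\lambda)$.
\end{proof}

To obtain part 2 of Theorem~\ref{thm:main}, take $\gamma=\lambda^{-c}$. The probability that both runs output the same function of error at most $1/2-\gamma$ is eventually below every inverse polynomial $\beta$, so it is negligible. Markov's inequality over $\pi$, followed by averaging over $\cD$, gives the claim.

\section{The Offset Lemma}
We now prove Lemma~\ref{lem:offset}. We first use SXDH to change the distribution of the inputs, and then analyze the new distribution with no bound on computation. The proof uses three standard facts, whose short proofs we include.

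\begin{lemma}[Rank one looks random]\label{lem:ddh}
Assume SXDH. Let $a$ be a uniform column vector and $t$ a uniform row vector, both of length at most $\poly(\lambda)$. Let $T$ be a uniform matrix of the same shape as $at$. Then $(\cG,[a]_i,[at]_i)$ and $(\cG,[a]_i,[T]_i)$ are indistinguishable for $i=1,2$.
\end{lemma}
\begin{proof}
Replace the entries of $at$ by uniform ones, one at a time. For entry $(u,v)$, use the Diffie--Hellman challenge as $[a_u]_i$, $[t_v]_i$ and that entry. Choose the other coordinates of $a$ and $t$ yourself. Every other entry is either uniform or a product with a known factor, so it can be computed.
\end{proof}

\begin{lemma}[Orbits]\label{lem:orbit}
Let $X,X'\in\F_p^{a\times n}$ and $Y,Y'\in\F_p^{b\times n}$ have full row rank, with $XY^\top=X'Y'^\top$. Then $(X',Y')=(XE,YE^{-\top})$ for some invertible $E$.
\end{lemma}
\begin{proof}
By applying such a transformation to each pair, we may assume $X=X'=(I,0)$. Then $Y=(C,Z)$ and $Y'=(C,Z')$ with the same $C$. Both $Z$ and $Z'$ map $\F_p^{n-a}$ onto $\F_p^b/\operatorname{im}C$. Two linear surjections between the same spaces differ by an automorphism of the domain. So $Z'=ZG+CF$ for an invertible $G$ and some $F$. Take $E^{-\top}=\left(\begin{smallmatrix}I&F\\0&G\end{smallmatrix}\right)$, for which $(I,0)E=(I,0)$.
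\end{proof}

\begin{lemma}[Lindsey's lemma]\label{lem:lindsey}
Let $\chi$ be a nontrivial additive character of $\F_p$. Let $u,v$ be independent and uniform in two finite vector spaces over $\F_p$, and let $L$ be a bilinear form of rank $d$. For all functions $\phi,\psi$ with values in $[0,1]$, we have $|\E[\phi(u)\psi(v)\chi(L(u,v))]|\le p^{-d/2}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the square of the left side is at most
\[ \E_u\big|\E_v[\psi(v)\chi(L(u,v))]\big|^2\le\p_{v,v'}[L(\cdot,v-v')=0]=p^{-d}.\qedhere \]
\end{proof}

\subsection{Moving to random vectors}
Write $x_i=([U_i]_1,[V_i]_2)$. Stack $U_1,U_2$ into a $2k\times n$ matrix $\bU$, and $V_1,V_2$ into $\bV$. All distributions in this subsection have the form
\[ \bU=\bar UM,\qquad\bV=\bar VM^{-\top},\qquad W=\bar WM^{-\top}, \]
where $M$ is uniform among invertible matrices and independent of $\bar U,\bar V,\bar W$. A \emph{change of basis} replaces these three matrices by $\bar UE,\bar VE^{-\top},\bar WE^{-\top}$, for an invertible $E$ chosen before $M$ is drawn. This does not affect the distribution, since $EM$ is again uniform.

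Let $a,a'\in\F_p^{2k}$ be columns with uniform nonzero entries. Put
\[ A=\diag(a)\begin{pmatrix}I\\P^\Delta\end{pmatrix},\qquad A'=\diag(a')\begin{pmatrix}I\\P^\Delta\end{pmatrix}. \]
If $\mathbf1$ is the all-ones column, then $A\mathbf1=a$ and $A'\mathbf1=a'$. Let $T,T'$ be uniform $2k\times2k$ matrices, let $\theta\in\F_p^{n-k}$ be a uniform column, and let $e_n$ be the last unit row vector. Split the $n$ columns into four blocks of widths $k,2k,2k,n-5k$, and define:
\[
\begin{array}{c|ccc}
&\bar U&\bar V&\bar W\\\hline
H_0&(A,0,0,0)&(A',0,0,0)&(0,I_{n-k})\\
H_1&(A,0,0,0)&(A',0,0,0)&\theta e_n\\
H_2&(A,T,0,0)&(A',0,0,0)&\theta e_n\\
H_3&(A,T,0,0)&(A',0,T',0)&\theta e_n
\end{array}
\]
Each row defines a distribution of $(\cG,[W]_2,[\bU]_1,[\bV]_2)$, and $H_0$ is exactly $\cE_\Delta$. In the other rows $W$ does not have full rank. This is harmless, because Alice and Bob are circuits and can be run on any input.

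\begin{lemma}[Hybrids]\label{lem:hybrids}
Under SXDH, $H_0$ and $H_3$ are indistinguishable for every sequence of offsets $\Delta=\Delta(\lambda)$.
\end{lemma}
\begin{proof}
We ignore the negligible probability that a uniform field element is zero or that a uniform square matrix is singular. In each use of Lemma~\ref{lem:ddh}, the reduction draws $M$ and all variables outside the challenge itself.

\emph{From $H_0$ to $H_1$.} A change of basis with $E^{-\top}=\diag(I_k,R)$ fixes $\bar U$ and $\bar V$, and turns $\bar W$ into $(0,R)$. So we may take $\bar W=(0,R)$ with $R$ uniform. The input can be computed from $[R]_2$, so Lemma~\ref{lem:ddh} lets us replace $R$ by $\theta t$ for a uniform row $t$. Another change of basis of the same form sends the nonzero row $(0,t)$ to $e_n$.

\emph{From $H_1$ to $H_2$.} Let $t\in\F_p^{2k}$ be a uniform row. Let $E$ be the identity plus $\mathbf1t$ in block $(1,2)$. Then $E^{-\top}$ is the identity minus $(\mathbf1t)^\top$ in block $(2,1)$. The second blocks of $\bar V$ and $\bar W$ are zero, so this change of basis fixes them. It turns $\bar U$ into $(A,at,0,0)$. Now $[\bU]_1$ can be computed from $[a]_1$ and $[at]_1$, while $\bV$ and $W$ involve neither $a$ nor $t$. Lemma~\ref{lem:ddh} in $G_1$ replaces $at$ by $T$.

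\emph{From $H_2$ to $H_3$.} Let $E^{-\top}$ be the identity plus $\mathbf1t$ in block $(1,3)$, for a fresh uniform $t$. This fixes $\bar W$, whose first block is zero. The matrix $E$ differs from the identity only in block $(3,1)$, so it fixes $\bar U$, whose third block is zero. The matrix $\bar V$ becomes $(A',0,a't,0)$. Lemma~\ref{lem:ddh} in $G_2$ replaces $a't$ by $T'$.
\end{proof}

\subsection{The communication bound}
\begin{lemma}[No short protocol for random vectors]\label{lem:discrepancy}
Let Alice send $\lambda$ bits to Bob, with no bound on their computation. For all $\Delta$ and $z$, the probabilities that Bob outputs $z$ under $H_3$ with offset $\Delta$ and under $H_3$ with offset $0$ differ by $O(2^{-\lambda})$.
\end{lemma}
\begin{proof}
Fix $\cG,\theta,a,a'$ and all coins of both parties. At a cost of $O(1/p)$, fix $T,T'$ to be invertible. Put $w=e_nM^{-\top}$, so that $W=\theta w$. Let $\Gamma=\bar U\bar V^\top=AA'^\top$, and denote its $k\times k$ blocks by $\Gamma_{ij}$. Since $P^\Delta(P^\Delta)^\top=I$, the blocks $\Gamma_{11}$ and $\Gamma_{22}$ do not depend on $\Delta$.

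The rows of $\bar U$ are linearly independent, and so are the rows of $\bar V$ together with $e_n$. Also $\bar Ue_n^\top=0$. A uniform group element sends a point to a uniform point of its orbit. So by Lemma~\ref{lem:orbit}, $(\bU,\bV,w)$ is uniform among all triples that have these two independence properties and satisfy $\bU\bV^\top=\Gamma$ and $\bU w^\top=0$.

The vector $w$ is uniform among nonzero vectors for every $\Delta$. Fix it too, which fixes $\pi$. Let $\mu$ be the distribution in which the rows of $\bU$ are uniform in $w^\perp$, the rows of $\bV$ are uniform in $\F_p^n$, and all rows are independent. Let $\mathsf{Ind}$ be the event that both independence properties hold. Then the inputs have the distribution of $\mu$ conditioned on
\[ \Omega=\mathsf{Ind}\cap\{\bU\bV^\top=\Gamma\}. \]
Put $\eta=p^{-(n-1)/2}=p^{-4k^2-3}$. Each independence property fails under $\mu$ with probability at most $p^{2k-n+1}\le\eta/2$. If $\bU$ has full row rank, then $\bU\bV^\top$ is uniform. Hence
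\begin{equation}\label{eq:denominator}
|\mu(\Omega)-p^{-4k^2}|\le\eta.
\end{equation}

Let $\cR=\cR_1\times\cR_2$ be a rectangle, where $\cR_i$ is a set of values of $(U_i,V_i)$. Let $\phi_i$ be the indicator that $(U_i,V_i)\in\cR_i$ and $U_iV_i^\top=\Gamma_{ii}$. With $X,X'$ uniform in $\F_p^{k\times k}$ and $\langle\cdot,\cdot\rangle$ the entrywise inner product,
\[ \mu\big(\cR\cap\{\bU\bV^\top=\Gamma\}\big)=\E_{X,X'}\E_\mu\Big[\phi_1\phi_2\,\chi\big(\langle X,U_1V_2^\top-\Gamma_{12}\rangle+\langle X',U_2V_1^\top-\Gamma_{21}\rangle\big)\Big]. \]
The term $X=X'=0$ contributes $c_\cR=p^{-2k^2}\E_\mu[\phi_1]\E_\mu[\phi_2]$, which does not depend on $\Delta$. In every other term, $\langle X,U_1V_2^\top\rangle+\langle X',U_2V_1^\top\rangle$ is a bilinear form in Alice's and Bob's inputs, which are independent under $\mu$. Its rank is at least $n-1$. To see this, take a nonzero entry of $X$ or $X'$ and restrict to the two rows that it pairs. This leaves a nonzero multiple of the inner product on $w^\perp\times\F_p^n$. By Lemma~\ref{lem:lindsey}, these terms contribute at most $\eta$ in total. Accounting for $\mathsf{Ind}$, we get $|\mu(\cR\cap\Omega)-c_\cR|\le2\eta$. Together with \eqref{eq:denominator}, this gives
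\[ \big|\mu(\cR\mid\Omega)-p^{4k^2}c_\cR\big|\le3\eta\,p^{4k^2}=3p^{-3}. \]
So changing the offset changes the probability of a rectangle by at most $6p^{-3}$. The event that Bob outputs $z$ is a disjoint union of at most $2^\lambda\le p$ rectangles, one for each message.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
For each $\lambda$, choose the $\Delta$ and $z$ that maximize the difference in the lemma. Running both parties and testing for the output $z$ is a circuit of size $\poly(\lambda)$. By Lemma~\ref{lem:hybrids}, we may replace $\cE_\Delta$ and $\cE_0$ by the corresponding versions of $H_3$, at negligible cost. Lemma~\ref{lem:discrepancy} finishes the proof.
\end{proof}

\section{Removing the Index}
In this section we prove the two parts of Theorem~\ref{thm:noindex}.

\subsection{Certified indices}
The idea is to put the index into the examples, together with a proof that it has full rank. A \emph{non-interactive witness-indistinguishable proof system} for an NP relation has an efficient prover and verifier, and no setup. Honest proofs are always accepted, false statements have no accepted proof, and proofs made from two witnesses for the same statement are indistinguishable. Such systems exist for all of NP under the decisional linear assumption \citep{GOS}.

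\begin{proof}[Proof of Theorem~\ref{thm:noindex}(a)]
Let $\psi$ be a Boolean formula written with $\lambda$ bits. A \emph{tag} is a string $\pi$ together with an accepted proof of the statement
\[ \text{``$\pi$ is an index for the parameter $\lambda$, or $\psi$ is satisfiable.''} \]
A witness for the first alternative consists of $W$ and the coins of the group generator. We define a class $\cH_\psi$ on strings $(t,x)$, with one concept for each string $(t',y)$. All components are padded to fixed polynomial lengths, in such a way that at least half of the strings $y$ encode no key. The concept outputs $1$ exactly when $t=t'$ is a tag, $y$ encodes a key $Y$ for its index, and $h_Y(x)=1$.

Suppose $\psi$ is unsatisfiable. Then every tag contains a true index. Run \textsc{PrivLearn} over the strings $(t',y)$, forming the cells separately for each tag in the sample. The last cell contains all remaining strings, which is at least half of them. The analysis in Section~\ref{sec:class} then applies, with the number of strings in place of $p^{kn}$, and with $u$ uniform on strings and $\zeta$ scaled accordingly. So $\cH_\psi$ has an efficient private learner, given $\psi$.

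For an integer $c\ge1$, call a circuit \emph{$c$-successful for $\psi$} if it has size at most $\lambda^c$ and the following holds on every realizable distribution: with probability at least $\lambda^{-c}$, two runs with shared randomness output the same function, of error at most $1/2-\lambda^{-c}$. Put $m=\lambda^c$, $\gamma=\lambda^{-c}/2$ and $\beta=\lambda^{-c}/8$, and let $\kappa$ be as in Theorem~\ref{thm:lower}. Consider this polynomial-time test of a formula $\psi$ and a circuit of size at most $\lambda^c$.
\begin{enumerate}[noitemsep,topsep=2pt]
\item Draw $(\pi,\cD)$ as in Section~\ref{sec:hard}. Make a tag from the witness for $\pi$, and attach it to all examples.
\item Run the circuit twice, with shared randomness, to obtain $h_1,h_2$.
\item Draw $\lceil\lambda/\kappa\rceil$ new examples. Accept if $h_1$ and $h_2$ agree on all of them and $h_1$ errs on at most a $1/2-3\gamma/2$ fraction.
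\end{enumerate}
By Hoeffding's inequality, for large $\lambda$ a $c$-successful circuit passes with probability at least $\lambda^{-c}/2$.

We claim that for large $\lambda$, if $\psi$ is satisfiable, then every such circuit passes with probability at most $\lambda^{-c}/4$. Otherwise, take an infinite sequence of counterexamples. Making the tag from a satisfying assignment changes the acceptance probability only negligibly. With this assignment hard-wired, the tag can be made from $\pi$ and the shared randomness alone. The circuits thereby become an efficient learner for $\cH_\pi$. By Theorem~\ref{thm:lower}, except with probability $\beta$ we have $\er_\cD(h_1)>1/2-\gamma$ or $d_\cD(h_1,h_2)>\kappa$. In either case step 3 accepts with negligible probability. This proves the claim.

Suppose that for all large $\lambda$, every unsatisfiable $\psi$ has a $c$-successful circuit. Sending that circuit and repeating the test is then a Merlin--Arthur proof of unsatisfiability. So $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy \citep{BHZ}. Hence we can choose $\lambda_1<\lambda_2<\cdots$ and unsatisfiable formulas $\psi_{\lambda_c}$ with no $c$-successful circuit. For all other $\lambda$, let $\psi_\lambda$ be any unsatisfiable formula. An efficient replicable weak learner for $(\cH_{\psi_\lambda})_\lambda$ would be $c_0$-successful for some $c_0$ and all large $\lambda$. It would then be $c$-successful for every $c\ge c_0$, which fails at $\lambda_c$ for large $c$.
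\end{proof}

\subsection{Generic groups}
In the generic model \citep{Shoup}, each of the three groups is encoded by an independent random injection from $\F_p$ to strings of length $2\lceil\log_2p\rceil$. An oracle supplies $p$ and the generators, recognizes encodings, and computes the group operations and the bilinear map. Learners and hypotheses are oracle circuits. The learner is fixed before the injections are drawn, and probabilities include their choice.

\begin{proof}[Proof of Theorem~\ref{thm:noindex}(b)]
Take $n=k$, so that $W$ is empty and no index is needed. Section~\ref{sec:class} used the value of $n$ only through Lemma~\ref{lem:offset}. In \textsc{FindOffset}, both parties make all their oracle queries before the message is sent. It therefore suffices to show that the joint distribution of their views up to that point depends only negligibly on $\Delta$.

Treat the entries of $M$, and the diagonal entries used in $x_1$ and $x_2$, as indeterminates. Each group element that a party computes then has a rational function as its exponent. Simulate the oracle by giving two elements of a group the same random string exactly when their functions are identical, and by rejecting strings that the party has not received. The real experiment deviates from this simulation only if a party guesses an encoding, or if two different functions take the same value. After multiplication by $\det M$, all functions are polynomials of degree at most $k+2$. The encodings are sparse, and the Schwartz--Zippel lemma applies, so both events have negligible probability.

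Each of Alice's functions is a polynomial in her own diagonal entries, with constant term in $\F_p$. The same holds for Bob, whose diagonal entries are different indeterminates. So one of her functions equals one of his only if both are the same element of $\F_p$. Alice's input does not involve $\Delta$. The substitution $M\mapsto P^{-\Delta}M$ is an automorphism of the function field that fixes $\F_p$ and turns Bob's input into his input for offset $0$. Hence the identities among his functions and the constants do not depend on $\Delta$ either. The simulated views thus have the same distribution for every $\Delta$.
\end{proof}

\end{document}
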